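\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title[Concentration for stochastic quasi-interpolation]{A short proof of concentration for quasi-interpolation with random sampling centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 41A63, 65D15; Secondary 60E15}
\keywords{Stochastic quasi-interpolation; Shepard's method; Concentration inequality; Exceptional set}

\begin{abstract}
We give a short and elementary proof of the $L^p$-concentration inequalities and mean error estimates of Gao, Hu, Sun and Zhou for quasi-interpolants with random sampling centers. All of them follow from one exponential moment bound for the volume of the set where the error is large. The proof uses no covering argument, and Markov's inequality is the only tail estimate it quotes. The resulting bounds are sharper than the original ones. In particular, the exponent is free of the bandwidth for all $1\le p\le 2$.
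\end{abstract}
\maketitle

\section{Introduction}
Quasi-interpolation approximates a function by weighted sums of its sampled values, so that no linear system has to be solved \cite{BJ}. When the sampling centers are random, the error is random as well, and one asks how unlikely a large error is.

Let $\Omega\subset\R^d$ be a compact convex domain, let $f\in C(\Omega)$, and let $X_1,\dots,X_N$ be independent points of $\Omega$ with law $\mu$. For a kernel $\psi\ge0$ and $0<h<1$, Gao, Hu, Sun and Zhou \cite{GHSZ} studied the quasi-interpolant of Shepard type \cite{Shepard}
\begin{equation}\label{eq:Q}
Q_h^rf(x)=\frac{\sum_{j=1}^Nf(X_j)\,\psi((x-X_j)/h)}{\sum_{j=1}^N\psi((x-X_j)/h)},\qquad x\in\Omega.
\end{equation}
Under the conditions recalled in Section 2, their main results \cite[Theorems 3.2 and 3.3]{GHSZ} are the following. If $1\le p\le\infty$ and $\epsilon\ge C\max\{\omega_f(h),(Nh^d)^{-1/2}|\log h|^{1/2}\}$, then
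\begin{equation}\label{eq:old1}
\PP\{\|Q_h^rf-f\|_p>\epsilon\}\le C\exp\left\{-\frac{cNh^d\epsilon^2}{1+\epsilon}\right\}.
\end{equation}
If $1\le p\le2$ and $\epsilon\ge C\max\{\omega_f(h),(Nh^d)^{-1/2}\}$, then
\begin{equation}\label{eq:old2}
\PP\{\|Q_h^rf-f\|_p>\epsilon\}\le 4\exp\left\{-cNh^{2d(1-1/p)}\epsilon^2\right\}.
\end{equation}
In each case the mean error is bounded by a constant times the stated threshold for $\epsilon$ \cite[Theorem 3.4]{GHSZ}. Here $\omega_f$ is the modulus of continuity. The positive constants $C$ and $c$, and those implied by $\lesssim$, do not depend on $N$, $h$ or $\epsilon$.

The proof in \cite{GHSZ} passes through a convolution approximant and treats the fluctuations of the numerator and the denominator of \eqref{eq:Q} separately. It then divides into two arguments. Inequality \eqref{eq:old1} comes from Bernstein's inequality and a union bound over a fine partition of $\Omega$, while \eqref{eq:old2} comes from a variance estimate and McDiarmid's inequality. The latter is also the tool used for Monte Carlo quasi-interpolation on spheres and tori \cite{SLS}, \cite{Sun}. In statistics, \eqref{eq:Q} is the Nadaraya--Watson estimator with noiseless data. Exponential $L^1$-bounds for kernel estimators with an exponent proportional to $N$ go back to \cite{Devroye}, \cite{DK}. It is also known that noiseless data allow faster rates than noisy data \cite{BDKKW}, \cite{KK}, and that normalizing a kernel sum can reduce its fluctuations \cite{BP}.

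In this paper we estimate a single quantity, the volume of the set where the error exceeds a given level. We use that estimate twice. The $L^p$-error is small because this set is small. The uniform error is small because one bad point would force the set to contain a ball. The outcome is the pair of inequalities
\begin{equation}\label{eq:new}
\PP\{\|Q_h^rf-f\|_p>\epsilon\}\le
\begin{cases}
\exp\{-cNh^d\epsilon\}, & 1\le p\le\infty,\\
\exp\{-cN\epsilon^p\}, & 1\le p\le 2,
\end{cases}
\end{equation}
which hold in the ranges of \eqref{eq:old1} and \eqref{eq:old2}, respectively, and imply those inequalities. The volume estimate is proved from scratch by adding the centers one at a time.

The devices that we combine are borrowed. Replacing the deviation of an estimator by the sign of a sum is standard for $M$-estimators \cite{Huber}, and bounding an exponential moment one variable at a time is the usual martingale method \cite{Azuma}. The potential $\log(1+e^S)$ and the bound for its increment appear in the analysis of boosting by Collins, Schapire and Singer \cite{CSS}. Passing from a supremum to the measure of a neighborhood is a device of Salem and Zygmund \cite{SZ}. Our contribution is to assemble them into the volume estimate, Theorem \ref{th:volume}.

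Section 2 fixes the hypotheses and proves two lemmas. Section 3 proves the main results, with Theorems \ref{th:sup}--\ref{th:mean} numbered as their counterparts in \cite{GHSZ}. The Appendix, on which these proofs do not depend, examines the regularity of the kernel that is used tacitly in \cite{GHSZ}.

\section{Mathematical preliminaries}
We write $m$ for Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p(\Omega,m)$, and $B(x,r)$ for the closed ball. The modulus of continuity is
\[
\omega_f(h)=\sup\{|f(x)-f(t)|:\ x,t\in\Omega,\ |x-t|\le h\}.
\]

\begin{assumption}\label{as:A}
There are constants $C_1,C_2>0$ such that
\begin{enumerate}
\item $\mu(\Omega\cap B(x,r))\ge C_1r^d$ for $x\in\Omega$ and $0<r\le1$;
\item $\mu\le C_2\,m$.
\end{enumerate}
\end{assumption}
This follows from Assumption A of \cite{GHSZ}. There $\mu$ extends to a finite measure with integrable Fourier transform, and such a measure has a bounded density by Fourier inversion.

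As in \cite{GHSZ}, the kernel $\psi$ is continuous and nonnegative, and satisfies
\begin{equation}\label{eq:kernel}
\int_{\R^d}(1+|z|)\psi(z)\,dz<\infty,\qquad \psi(z)\ge C_\psi>0\quad\text{for }|z|\le1.
\end{equation}
The proofs in \cite{GHSZ} also use that $\psi$ is bounded (to estimate the variance) and, for \eqref{eq:old1}, that its directional derivatives are bounded. Accordingly, we assume that $\psi$ is bounded, and we say so when we need it to be Lipschitz. The Appendix shows that \eqref{eq:old1} and \eqref{eq:old2} are false in general without such conditions.

Where the denominator of \eqref{eq:Q} vanishes, we set $Q_h^rf(x)=f(X_1)$; any value between $\min f$ and $\max f$ would do. Constant functions are then reproduced exactly. For any other $f$, we divide $f$ and $\epsilon$ by $\max f-\min f$. Multiplying $\psi$ by a positive constant does not change \eqref{eq:Q}. We may therefore assume that
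\[
\max f-\min f=1,\qquad 0\le\psi\le\tfrac12 .
\]
In particular, $|Q_h^rf-f|\le1$. All constants in Sections 2 and 3 now depend only on $\Omega$, $\mu$ and $\psi$. We abbreviate
\[
K(x,t)=\psi((x-t)/h),\qquad \Delta(x,t)=|f(x)-f(t)|.
\]

\begin{lemma}\label{le:kernel}
We have $\omega_f(h)\gtrsim h$. Moreover, there are constants $0<a\le A$ such that, for every value in $\Omega$ of the free variable,
\begin{align*}
\int_\Omega K\,d\mu(t)&\ge ah^d, & \int_\Omega \Delta K\,d\mu(t)&\le A\,\omega_f(h)h^d,\\
\int_\Omega K\,dx&\le Ah^d, & \int_\Omega \Delta K\,dx&\le A\,\omega_f(h)h^d.
\end{align*}
\end{lemma}
\begin{proof}
Cutting the segment $[x,t]$ into pieces of length at most $h$ gives $\Delta(x,t)\le(1+|z|)\omega_f(h)$, where $z=(x-t)/h$. Choosing $x,t$ with $\Delta(x,t)=1$, we get $\omega_f(h)\ge h/(1+\operatorname{diam}\Omega)$. The three upper bounds follow from \eqref{eq:kernel} and $\mu\le C_2m$ by taking $z$ as the variable of integration. For the lower bound, integrate over $\Omega\cap B(x,h)$ only.
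\end{proof}

The next lemma is the only place in the proof where independence is used. It concerns a sum of random functions with negative drift at each point. The function $\log(1+e^S)$ suits this situation because it is exponentially small for negative $S$, while its slope never exceeds $1$.

\begin{lemma}\label{le:potential}
Let $u,v:\Omega\times\Omega\to[0,1]$ be continuous, and let $\lambda,\sigma>0$. Suppose that, for all $x$ and all $t$ respectively,
\begin{equation}\label{eq:uv}
16\int_\Omega u\,d\mu(t)\le\int_\Omega v\,d\mu(t),\qquad \lambda\int_\Omega(2u+v)\,dx\le1.
\end{equation}
For $0\le k\le N$, put
\[
S_k(x)=-\sigma+\sum_{j=1}^k(u-v)(x,X_j),\qquad \Phi_k=\lambda\int_\Omega\log\bigl(1+e^{S_k(x)}\bigr)\,dx.
\]
Then $\E\,e^{\Phi_N}\le e^{\Phi_0}$.
\end{lemma}
\begin{proof}
We apply twice the elementary inequality
\begin{equation}\label{eq:elem}
e^{\alpha-\beta}\le(1+2\alpha)(1-\beta/2)\le1+2\alpha-\beta/2,\qquad \alpha,\beta\in[0,1].
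\end{equation}
Let $w=e^{S_{k-1}}/(1+e^{S_{k-1}})\in[0,1]$, and evaluate $u$ and $v$ at $(x,X_k)$. By \eqref{eq:elem},
\[
\Phi_k-\Phi_{k-1}=\lambda\int_\Omega\log\bigl(1+w(e^{u-v}-1)\bigr)\,dx
\le 2\lambda\int_\Omega wu\,dx-\frac\lambda2\int_\Omega wv\,dx.
\]
By the second condition in \eqref{eq:uv}, the right side is a difference of two numbers in $[0,1]$. Hence \eqref{eq:elem} gives
\[
e^{\Phi_k-\Phi_{k-1}}\le1+\frac\lambda4\int_\Omega w\,(16u-v)\,dx.
\]
Fix $X_1,\dots,X_{k-1}$, which fixes $w$, and average over $X_k$. By the first condition in \eqref{eq:uv}, the average of the right side is at most $1$. Thus $\E\,e^{\Phi_k}\le\E\,e^{\Phi_{k-1}}$ for $1\le k\le N$.
\end{proof}

\section{The main results}
We first confine the large errors to a set of small volume, and then read off the error estimates.

\subsection{Approximation off an exceptional set}
For $x\in\Omega$ and $\tau>0$,
\begin{equation}\label{eq:sign}
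\sum_{j=1}^N\bigl(\Delta(x,X_j)-\tau\bigr)K(x,X_j)<0\quad\Longrightarrow\quad|Q_h^rf(x)-f(x)|<\tau.
\end{equation}
Indeed, the inequality on the left forces $\sum_jK(x,X_j)>0$, and the error is then at most $\sum_j\Delta(x,X_j)K(x,X_j)/\sum_jK(x,X_j)$. Given a level $\delta>0$, we set
\[
\gamma=\frac{a\delta h^d}{96},\qquad \sigma=N\gamma,\qquad \rho=m(\Omega)\frac{e^{-\sigma}}{\sigma},
\]
and define the exceptional set
\[
D=\Bigl\{x\in\Omega:\ \sum_{j=1}^N\bigl(\Delta(x,X_j)-\delta\bigr)K(x,X_j)\ge-\sigma\Bigr\}.
\]
By \eqref{eq:sign}, we have $|Q_h^rf-f|<\delta$ outside $D$.

\begin{theorem}\label{th:volume}
There is a constant $c_0>0$ such that, if $(32A/a)\,\omega_f(h)\le\delta\le1$, then
\[
\E\exp\{c_0N(m(D)-\rho)\}\le1.
\]
In particular, $\E\,m(D)\le\rho$.
\end{theorem}
\begin{proof}
Take $u=\Delta K+3\gamma$ and $v=\delta K$. Since $A\omega_f(h)h^d\le3\gamma$, Lemma \ref{le:kernel} gives
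\[
16\int_\Omega u\,d\mu(t)\le96\gamma\le\int_\Omega v\,d\mu(t),\qquad \int_\Omega(2u+v)\,dx\le\frac{\gamma}{c_0},
\]
where $1/c_0=6+6m(\Omega)+96A/a$. As $K\le1/2$, we also get $96\gamma\le1/2$, so $u$ and $v$ take values in $[0,1]$. Thus Lemma \ref{le:potential} applies with $\lambda=c_0/\gamma=c_0N/\sigma$. On $D$ we have $S_N\ge-\sigma+3N\gamma-\sigma=\sigma$. Therefore
\[
\Phi_N\ge\lambda\sigma\,m(D)=c_0N\,m(D),\qquad \Phi_0\le\lambda\,m(\Omega)e^{-\sigma}=c_0N\rho.
\]
This proves the first assertion. The second follows from $e^y\ge1+y$.
\end{proof}

\subsection{Stochastic error estimates}
Put $L=2+2m(\Omega)$, so that $\|g\|_p\le\frac L2\sup|g|$ for all $1\le p\le\infty$. In the next two proofs we take
\[
\delta=\epsilon/L.
\]
We may assume that $\delta\le1$, since otherwise the event $\|Q_h^rf-f\|_p>\epsilon$ is empty. Both theorems suppose that $\epsilon\ge C\omega_f(h)$. For large $C$ this makes Theorem \ref{th:volume} applicable. It also forces $h\le1/2$, because $h\lesssim\omega_f(h)\le L/C$.

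\begin{theorem}\label{th:sup}
Let $\mu$ and $\psi$ be as in Section 2, with $\psi$ Lipschitz. There are constants $C,c>0$ such that, for $1\le p\le\infty$ and $\epsilon\ge C\max\{\omega_f(h),(Nh^d)^{-1}|\log h|\}$,
\[
\PP\{\|Q_h^rf-f\|_p>\epsilon\}\le\exp\{-cNh^d\epsilon\}.
\]
\end{theorem}
\begin{proof}
Let $\Lambda\ge1$ be a Lipschitz constant for $\psi$, and put $r=\gamma h/\Lambda\le h$. Since $\delta\ge\omega_f(h)\gtrsim h$, we have $r\gtrsim h^{d+2}$. If $\|Q_h^rf-f\|_p>\epsilon$, then the error exceeds $2\delta$ at some $y\in\Omega$. For $x\in\Omega\cap B(y,r)$ we have $|K(x,t)-K(y,t)|\le\gamma$ and $|f(x)-f(y)|\le\delta$. As $|\Delta-\delta|\le1$, it follows that
\[
(\Delta(x,t)-\delta)K(x,t)\ge(\Delta(y,t)-2\delta)K(y,t)-\gamma.
\]
Sum over $t=X_1,\dots,X_N$. By \eqref{eq:sign} at $y$ with $\tau=2\delta$, the right side sums to at least $-\sigma$. Hence $D\supset\Omega\cap B(y,r)$, and Assumption \ref{as:A} gives $m(D)\ge(C_1/C_2)r^d$. By Markov's inequality and $\E\,m(D)\le\rho$,
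\[
\PP\{\|Q_h^rf-f\|_p>\epsilon\}\lesssim\rho\,r^{-d}\lesssim h^{-d(d+2)}\sigma^{-1}e^{-\sigma}.
\]
Here $\sigma=\frac{a}{96L}Nh^d\epsilon\ge\frac{aC}{96L}|\log h|$ and $|\log h|\ge\log2$. For large $C$, the probability is therefore at most $e^{-\sigma/2}$.
\end{proof}

\begin{theorem}\label{th:p}
Let $\mu$ and $\psi$ be as in Section 2. There are constants $C,c>0$ such that, for $1\le p\le2$ and $\epsilon\ge C\max\{\omega_f(h),(Nh^d)^{-1/2}\}$,
\[
\PP\{\|Q_h^rf-f\|_p>\epsilon\}\le\exp\{-cN\epsilon^p\}.
\]
\end{theorem}
\begin{proof}
We have $\sigma\delta\ge aC^2/(96L^2)$, so $\rho\le m(\Omega)\sigma^{-2}\le\delta^2\le\delta^p$ for large $C$. The error is at most $\delta$ outside $D$ and at most $1$ on $D$. Thus
\begin{equation}\label{eq:split}
\|Q_h^rf-f\|_p^p\le m(\Omega)\delta^p+m(D).
\end{equation}
Since $\epsilon^p\ge(m(\Omega)+2)\delta^p$, Markov's inequality and Theorem \ref{th:volume} give
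\[
\PP\{\|Q_h^rf-f\|_p>\epsilon\}\le\PP\{m(D)-\rho>\delta^p\}\le e^{-c_0N\delta^p}\le e^{-c_0L^{-2}N\epsilon^p}.\qedhere
\]
\end{proof}

These two theorems contain \eqref{eq:old1} and \eqref{eq:old2}. To see this, recall that only $\epsilon\le L$ matters. In the range of \eqref{eq:old1} we then have $\epsilon\ge\epsilon^2/L\ge(C^2/L)(Nh^d)^{-1}|\log h|$. So Theorem \ref{th:sup} applies, and it gives \eqref{eq:old1} because $\epsilon\ge\epsilon^2/(1+\epsilon)$. Theorem \ref{th:p} gives \eqref{eq:old2} because $L\epsilon^p\ge\epsilon^2\ge h^{2d(1-1/p)}\epsilon^2$. It remains to bound the mean error.

\begin{theorem}\label{th:mean}
Let $\mu$ and $\psi$ be as in Section 2. Then
\[
\E\|Q_h^rf-f\|_p\lesssim
\begin{cases}
\omega_f(h)+(Nh^d)^{-1/2}, & \text{if }1\le p\le2,\\
\omega_f(h)+(Nh^d)^{-1}|\log h|, & \text{if }1\le p\le\infty\text{ and $\psi$ is Lipschitz.}
\end{cases}
\]
\end{theorem}
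\begin{proof}
Integrate the tail probability over $\epsilon>0$, bounding it by $1$ below the threshold of Theorem \ref{th:p} or Theorem \ref{th:sup}. In the first case the rest of the integral is $\lesssim N^{-1/p}\le(Nh^d)^{-1/2}$. In the second it is $\lesssim(Nh^d)^{-1}$, which suffices when $h\le1/2$. When $h>1/2$ we have $\omega_f(h)\gtrsim1$, and the claim is trivial.
\end{proof}

Since the error is bounded and $\min\{1,y\}\le\sqrt y$, the term $(Nh^d)^{-1}|\log h|$ may be replaced by its square root. This recovers \cite[Theorem 3.4]{GHSZ}.

Suppose now that $\omega_f(h)=O(h^s)$ with $0<s\le1$. The choice $h\asymp N^{-1/(2s+d)}$ made in \cite{GHSZ} gives the mean error $O(N^{-s/(2s+d)})$ in both cases of Theorem \ref{th:mean}, so the factor $(\log N)^{1/2}$ that appears there for $p>2$ is not needed. For Lipschitz $\psi$, the smaller bandwidth $h\asymp(\log N/N)^{1/(s+d)}$ gives the faster rate
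\[
\E\|Q_h^rf-f\|_p=O\bigl((\log N/N)^{s/(s+d)}\bigr),\qquad 1\le p\le\infty.
\]

\section*{Appendix}
Boundedness and Lipschitz continuity of $\psi$ are used in \cite{GHSZ} but are not listed among the hypotheses there. We show here that, for \eqref{eq:old1} and \eqref{eq:old2}, the first can be dropped only when $p=1$ and the second only when $p<\infty$. In those cases our proof does without them.

\subsection*{When the conditions can be dropped}
Let $p=1$, and let $\psi$ be possibly unbounded. Form $D$ with the kernel $\min\{\psi,1/2\}$. Outside $D$ we have $\sum_jK(x,X_j)>\sigma/\delta\gtrsim Nh^d$, so the error is $\lesssim(Nh^d)^{-1}\sum_j\Delta(x,X_j)K(x,X_j)$. By Lemma \ref{le:kernel}, whose proof does not use boundedness, the integral of this function is $\lesssim\omega_f(h)$. Hence \eqref{eq:split} holds for large $C$, and Theorem \ref{th:p} follows as before. For $p=1$ it implies both \eqref{eq:old1} and \eqref{eq:old2}.

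Next let $p<\infty$, and let $\psi$ be bounded but not necessarily Lipschitz. In the range of \eqref{eq:old1} we have $\sigma\delta\ge1$ for large $C$. By \eqref{eq:split}, the tail probability is at most $\PP\{m(D)>\delta^p\}\le\rho\delta^{-p}\le m(\Omega)\sigma^{p-1}e^{-\sigma}$. This gives \eqref{eq:old1} with a constant depending on $p$.

\subsection*{When they cannot}
Let $\Omega=[0,1]$, $\mu=m$ and $f(x)=x$. For $k\ge6$, put $h=2^{-k}$ and $N=h^{-3}$. Up to a normalizing factor, take $\psi=\max\{\psi_0,g_6,g_7,\dots\}$. Here $\psi_0$ is continuous with $\mathbf 1_{[-1,1]}\le\psi_0\le\mathbf 1_{[-2,2]}$. Each $g_k\ge0$ is continuous, is supported in $[-2/h,-1/(8h)]$, and satisfies $\int(1+|z|)g_k\,dz\lesssim k^{-2}$. The supports are locally finite, so $\psi$ is continuous and satisfies \eqref{eq:kernel}. Centers to the left of $x-2h$ have weight zero at $x$. Thus, wherever the total weight is positive,
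\[
Q_h^rf(x)-f(x)\ge W(x)/4-2h,
\]
where $W(x)$ is the fraction of the total weight carried by centers $X_j\ge x+1/4$.

\smallskip
\emph{An unbounded kernel.} Let $g_k=Nh$ on an interval of length $k^{-2}h^3$ inside $[-1/(2h),-1/(4h)]$. For each $x\in[0,1/2]$ we then have $K(x,\cdot)\ge Nh$ on an interval $J\subset[x+1/4,1]$ of length $k^{-2}h^4$. Consider the event that $X_j$ is the only center in $J$ and that the other centers have total weight at most $4Nh\int\psi$. By Markov's inequality, its probability is at least $m(J)(1-Nm(J)-1/4)\ge m(J)/2$. These $N$ events are disjoint, and on each of them $W(x)\ge(1+4\int\psi)^{-1}$. For fixed $1<p<\infty$ and large $k$, it follows that
\[
\E\|Q_h^rf-f\|_p^p\gtrsim Nm(J)=k^{-2}h.
\]
But either \eqref{eq:old1} or \eqref{eq:old2} would give $\E\|Q_h^rf-f\|_p^p\lesssim(kh)^p$, a contradiction.

\smallskip
\emph{A bounded kernel that is not Lipschitz.} For an integer $q\ge3$, let
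\[
G_j=\{y\in\R:\operatorname{dist}(y,q^{-2j}\mathbb Z)\le q^{-2j-1}\},\qquad G=[-1,-\tfrac14]\cap\bigcup_{j=1}^NG_j.
\]
The compact set $G$ has measure at most $2N/q$. Taking $q$ large in terms of $k$, we can therefore choose $g_k\le1$ with $g_k=1$ on $h^{-1}G$. Every closed interval of length $2q^{-2j}$ contains a component of $X_j+G_j$, and that component is longer than $2q^{-2(j+1)}$. Nested intervals thus yield a point $x\in[0,1/4]$ with $x-X_j\in G_j$ for all $j$. At this point every center $X_j\ge1/2$ has the largest possible weight, namely $1$. So $W(x)\ge1/2$ with probability at least $1/2$, and in that case $Q_h^rf$ is continuous near $x$. Hence $\PP\{\|Q_h^rf-f\|_\infty>1/10\}\ge1/2$ for large $k$, which contradicts \eqref{eq:old1} for $p=\infty$.

\end{document}
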